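# Regularization independent superlinear convergence of a control reduced interior point method near a transversal bang-bang limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control reduced interior point method for a box constrained elliptic control problem with Tikhonov parameter $\alpha$. Under a non-degeneracy condition with fixed constants, the convergence theorem of Schiela and Weiser reaches the barrier parameter $\varepsilon$ in $O(\alpha^{-1/2}\ln(1/\alpha)+\ln\ln(1/\varepsilon))$ Newton steps. We keep their barrier and Newton operator and add a predictor and an adaptive step size rule. Under the same condition, $O(\ln^2(1/\alpha)+\ln\ln(1/\varepsilon))$ steps then suffice, and the final phase is q-quadratic in the barrier parameter. If the adjoint state of the limit problem $\alpha=0$ satisfies level set and transversality conditions, and the solution operator maps $L_4$ into $W^{1,\infty}$, then $O(\ln\ln(1/\varepsilon))$ steps suffice uniformly for all small $\alpha\ge0$. All linear systems are assumed to be solved exactly in function space.

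**AMS MSC:** 90C51, 49M15, 49J30

**Keywords:** interior point methods in function space, optimal control, bang-bang control

## 1 Introduction

The control reduced interior point method of Weiser, Gänzler and Schiela [12] carries Hinze's pointwise elimination of the control [3] over to barrier methods. Newton's method is then applied to the state and the adjoint state alone.

Schiela and Weiser [6, Theorem 4.4] proved that this method converges linearly, and with r-order 2 under a non-degeneracy condition. Both statements deteriorate as the Tikhonov parameter $\alpha$ decreases. The reduction factor $\sigma$ of the barrier parameter must satisfy $1-\sigma=O(\sqrt\alpha)$, and the fast phase starts only below a threshold that tends to zero with $\alpha$. Yet one of their numerical examples is almost insensitive to $\alpha$.

Other Newton type methods have also been analysed for fixed $\alpha>0$. Ulbrich and Ulbrich [8] obtain global linear and local superlinear convergence of a primal-dual method with a smoothing step. Semismooth Newton methods converge locally superlinearly [2, 7], and the globalizations in [4, 9] use the strong convexity supplied by $\alpha$.

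For $\alpha=0$, bounds on the measure of the set where the adjoint state is small are a standard tool in error analysis [1, 11]. The work closest to our strongest result is that of D. and G. Wachsmuth [10]. They show that the sign function is differentiable between suitable function spaces under a transversality condition, and base a Newton method for $\alpha=0$ on this fact. The idea of exploiting transversality in a weak norm is present there. A manuscript on bang-bang control is announced in [6]; we have not seen it.

We analyse one pathfollowing method for all $0\le\alpha\le1$. Each step uses the Newton operator of [6] with two right hand sides, and the step size is found by a residual test, in the tradition of adaptive predictor-corrector methods [5]. Theorem 4.3 shows the following.

- Without structural assumptions, the linear rate of [6] is retained.
- Under the non-degeneracy condition of [6] with fixed constants, the term $\alpha^{-1/2}\ln(1/\alpha)$ in the number of steps drops to $\ln^2(1/\alpha)$. The logarithmic factor in the final quadratic recursion disappears.
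- Under Assumption 3.5, which concerns only the state equation and the limit problem, the dependence on $\alpha$ disappears. From an explicit starting point, $O(\ln\ln(1/\varepsilon))$ steps suffice for all $\alpha\in[0,\alpha_0]$.

To our knowledge, no iteration bound of the last kind was known for this problem. Assumption 3.5 lets the gradient of the adjoint state vanish on the boundary, as it does at the corners of a polygon. The proof rests on a cancellation: the linearization error of a predictor-corrector step has mean zero across the switching surface.

## 2 Basic ideas

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded convex polyhedral domain. Let $Ly=-\operatorname{div}(a\nabla y)+by$, where $a$ is symmetric, Lipschitz and uniformly positive definite, and $0\le b\in L_\infty$. For $y_d\in L_2$ and $0\le\alpha\le1$ we consider

$$\min_{y\in H_0^1,\,u\in L_2}\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1. \tag{1}$$

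The self-adjoint operator $S=L^{-1}$ maps $L_2$ isomorphically onto $H:=H^2\cap H_0^1$, and $H\hookrightarrow C^{0,1/2}(\bar\Omega)$. Multiplying Lebesgue measure by a constant does not change the solution of (1). We choose this constant so that

$$\|\phi\|_{L_\infty}\le\|\phi\|:=\|L\phi\|_{L_2}\qquad(\phi\in H).$$

The dual norm then satisfies

$$\|g\|_*:=\sup_{\|\phi\|\le1}\int g\phi=\|Sg\|_{L_2}\le\|g\|_{L_1}.$$

Problem (1) has a unique solution, also for $\alpha=0$. It is characterized by

$$y_*-y_d+L\lambda_*=0,\qquad Ly_*=u_*,\qquad \lambda_*=\alpha u_*+\eta_+^*-\eta_-^*, \tag{2}$$

with $x_\pm^*:=1\mp u_*\ge0$, $\eta_\pm^*\ge0$ and $x_\pm^*\eta_\pm^*=0$. We write

$$d(\lambda)=\big||\lambda|-\alpha\big|,\qquad d_*=d(\lambda_*),\qquad \omega=\omega(\mu)=\sqrt{\mu(\alpha+\mu)},\qquad \ell(t)=\ln(3+1/t).$$

Note that $\mu\le\omega$, and $\omega(\sigma\mu)\ge\sigma\omega(\mu)$ for $0<\sigma\le1$. Unless stated otherwise, $c,C>0$ depend only on $\Omega$ and $L$. They never depend on $\alpha$ or $\mu$.

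### 2.1 The reduced control

For $\lambda\in\mathbb R$ and $\mu>0$, let $u=u(\lambda;\mu)\in(-1,1)$ be the unique solution of

$$\lambda=\alpha u+\eta_+-\eta_-,\qquad x_\pm=1\mp u,\qquad x_\pm\eta_\pm=\mu. \tag{3}$$

This function is smooth, and it is odd and increasing in $\lambda$. Put

$$w=u_\lambda,\qquad x=\min\{x_+,x_-\},\qquad \eta=\mu/x,\qquad h=\alpha x+\eta.$$

The first lemma is a variant of the pointwise estimates in [6].

**Lemma 2.1.** *We have $\alpha w\le1$ and*

$$|u_\mu|\le\frac wx\le\frac1h,\qquad w\eta^2\le\mu,\qquad h\ge\max\{\omega,d(\lambda)\}, \tag{4}$$

$$x\le\frac{\mu}{d(\lambda)}\ \text{ if }|\lambda|>\alpha,\qquad x\ge\frac{d(\lambda)}{\alpha}\ \text{ if }|\lambda|<\alpha. \tag{5}$$

*Moreover, $|u(\lambda_*;\mu)-u_*|\le\mu/d_*$ wherever $d_*>0$.*

*Proof.* Differentiation of (3) gives

$$w^{-1}=\alpha+\mu x_+^{-2}+\mu x_-^{-2},\qquad u_\mu=-w(x_+^{-1}-x_-^{-1}).$$

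This proves all bounds involving $w$. Since $x\le1$, we have $h^2\ge2\alpha\mu+\mu^2\ge\omega^2$. Equation (3) also yields $-\alpha x\le|\lambda|-\alpha\le\eta$, which implies $h\ge d(\lambda)$ and (5).

The last claim follows from (5). For $|\lambda_*|>\alpha$ the difference equals $x$, and for $|\lambda_*|<\alpha$ it is at most $\eta/\alpha$. □

Let $(\lambda',\mu')$ be a second point with $0<\mu'\le\mu$. Quantities at this point carry a prime, and $\delta$ denotes differences, such as $\delta u=u'-u$. We need two estimates for the remainder

$$R:=u'-u-w\,\delta\lambda-u_\mu\,\delta\mu.$$

**Lemma 2.2.** *(a) If $|\delta\lambda|\le\omega/20$ and $t:=1-\mu'/\mu\le1/20$, then*

$$|R|\le48\Big(\frac{w\,\delta\lambda^2}{\omega}+\frac{\mu t^2}{h}\Big). \tag{6}$$

*(b) Let $s\ge\omega$, and let $\lambda,\lambda'$ lie within distance $s$ of some $\bar\lambda\in\mathbb R$. Then*

$$|R|\le C\,\frac{\mu s^4}{\omega^3\,(s+d(\bar\lambda))^2}. \tag{7}$$

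*If also $s\ge\alpha$, then with $\beta=s/(s+|\bar\lambda|)$,*

$$|R|\le C(s/\omega)^2\beta^2,\qquad |\delta u|\le C\beta. \tag{8}$$

*Proof.* Subtracting (3) at the two points gives

$$\delta\lambda=\alpha\,\delta u+\delta\eta_+-\delta\eta_-,\qquad x_\pm\delta\eta_\pm=\delta\mu\pm\eta_\pm\delta u\pm\delta u\,\delta\eta_\pm.$$

We insert the second identity into the first and multiply by $w$. The result is the product term familiar from primal-dual methods:

$$R=-w\,\delta u\Big(\frac{\delta\eta_+}{x_+}+\frac{\delta\eta_-}{x_-}\Big),\qquad |R|\le\frac{|\delta u|\,(|\delta\eta_+|+|\delta\eta_-|)}{h}. \tag{9}$$

(a) Parametrize the segment between the two points over $[0,1]$, and mark values on it with a tilde. We have $\tilde\mu\ge\frac{19}{20}\mu$ and $\tilde\omega\ge\frac{19}{20}\omega$. By (4), the derivative $\dot u$ along the segment satisfies

$$|\dot u|\le\tilde w\Big(|\delta\lambda|+\frac{\mu t}{\tilde x}\Big),\qquad \frac{|\dot u|}{\tilde x}\le\frac{|\delta\lambda|}{\tilde\omega}+\frac{\mu t}{\tilde\mu}\le\frac2{19}.$$

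Thus $x_\pm$ change by at most the factor $\exp(2/19)$. It follows that $\tilde w\le2w$, $\tilde w/\tilde x\le2w/x$ and $x_\pm'\ge x/2$. With $p=|\delta\lambda|+\eta t$ we obtain $|\delta u|\le2wp$. Since $\eta w/x\le1$,

$$|\delta\eta_\pm|=\frac{|\delta\mu\pm\eta_\pm\delta u|}{x_\pm'}\le2\Big(\eta t+\frac{\eta|\delta u|}{x}\Big)\le6p.$$

So (9) gives $|R|\le24wp^2/h$, and (6) follows from (4).

(b) From $\alpha w\le1$ and $\alpha|u_\mu|\le\sqrt{\alpha/\mu}$ we get by integration

$$\alpha|\delta u|\le|\delta\lambda|+2\sqrt{\alpha\mu}\le4s.$$

Together with $|\delta u|\le2$, this gives $|\delta u|\le6s/(\alpha+s)\le6s\mu/\omega^2$. Next,

$$\eta_\pm=\max\{\pm(\lambda-\alpha u),0\}+\min\{\eta_+,\eta_-\},$$

and the minimum lies in $[0,\mu]$. Hence $|\delta\eta_+|+|\delta\eta_-|\le|\delta\lambda|+\alpha|\delta u|+2\mu\le8s$. By (9), $|R|\le48\mu s^2/\omega^3$. This proves (7) if $D:=d(\bar\lambda)\le2s$.

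If $D>2s$, then $\lambda,\lambda',\bar\lambda$ lie in the same component of $\mathbb R\setminus\{\pm\alpha\}$, and $h,d(\lambda),d(\lambda')\ge D/2$. For $|\bar\lambda|>\alpha$, (5) gives $|\delta u|\le2\mu/D$. For $|\bar\lambda|<\alpha$, it gives $|\delta\eta_\pm|\le2\alpha\mu/D$. In both cases (9) and the preceding bounds yield $|R|\le32\mu s/D^2$, which proves (7).

If $s\ge\alpha$, then $s+D\ge(s+|\bar\lambda|)/2$, so (7) implies the first bound in (8). The second is trivial for $|\bar\lambda|\le3s$, and otherwise follows from $|\delta u|\le2\mu/D$. □

### 2.2 The predictor-corrector step and its local norm

Fix $\rho=1/250$. The neighbourhood $\mathcal N(\mu)$ of the central path consists of all $v=(y,\lambda)\in H\times H$ with

$$y-y_d+L\lambda=0,\qquad \|Ly-u(\lambda;\mu)\|_*\le\rho\,\omega(\mu).$$

For $v\in\mathcal N(\mu)$ and $0<\sigma<1$, set $\mu'=\sigma\mu$ and $v'=v'(\sigma)=v+\delta v$, where

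$$\begin{pmatrix}I&L\\ L&-w\end{pmatrix}\begin{pmatrix}\delta y\\ \delta\lambda\end{pmatrix}=\begin{pmatrix}0\\ g\end{pmatrix},\qquad g=u-Ly-(1-\sigma)\mu u_\mu. \tag{10}$$

Here $u,w,u_\mu$ are evaluated at $(\lambda;\mu)$. The last term of $g$ is the predictor. Without it, (10) is the Newton step of [6], and the next lemma is a form of [6, Theorem 2.3].

**Lemma 2.3.** *System (10) has a unique solution in $H\times H$. For every splitting $g=g_1+g_2$ in $L_2$,*

$$\|\delta\lambda\|_w:=\Big(\|\delta\lambda\|^2+\int w\,\delta\lambda^2\Big)^{1/2}\le\|g_1\|_*+\|g_2/\sqrt w\|_{L_2}.$$

*Proof.* The system is equivalent to $\delta y=-L\delta\lambda$ and

$$\int L\delta\lambda\,L\phi+\int w\,\delta\lambda\,\phi=-\int g\phi\qquad(\phi\in H).$$

The Lax–Milgram lemma gives a unique $\delta\lambda$, and then $\delta y=S(g+w\,\delta\lambda)\in H$. The choice $\phi=\delta\lambda$ gives the estimate. □

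We call $\sigma$ *admissible* if $v'(\sigma)\in\mathcal N(\sigma\mu)$. Since $Ly'-u(\lambda';\mu')=-R$, this means

$$\|R\|_*\le\rho\,\omega(\sigma\mu). \tag{11}$$

## 3 Admissible reductions of the barrier parameter

Throughout this section, $v\in\mathcal N(\mu)$, $0<\sigma<1$ and $t=1-\sigma$.

### 3.1 Estimates for global convergence

The influence of the solution is captured by one number. Let $r=r(\mu)$ be the smallest $r\ge\omega$ with

$$\mu\int\frac1{r+d_*}\le r. \tag{12}$$

For all data, $r\le\max\{\omega,\sqrt{|\Omega|\mu}\}$.

**Lemma 3.1.** *We have*

$$\|\lambda-\lambda_*\|\le4r,\qquad \|\delta\lambda\|_w\le\rho\omega+6tr,\qquad \mu\int\frac1h\le\frac{12r^2}{\omega}.$$

*Proof.* Put $\Delta=\lambda-\lambda_*$ and $E=\|\Delta\|$. By (2) and (3),

$$(u-u_*)\Delta=\alpha(u-u_*)^2-\sum_\pm(x_\pm-x_\pm^*)(\eta_\pm-\eta_\pm^*)\ge-2\mu.$$

Where $d_*>0$, monotonicity of $u(\cdot\,;\mu)$ and Lemma 2.1 also give $(u-u_*)\Delta\ge-\mu E/d_*$.

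Suppose that $E>r$. The two bounds imply $-(u-u_*)\Delta\le3\mu E/(E+d_*)$. Since $L\Delta=y_*-y$,

$$E^2=-\int(Ly-u)\Delta-\int(u-u_*)\Delta\le\rho\omega E+3\mu E\int\frac1{r+d_*}\le4rE.$$

Hence $E\le4r$ in all cases.

Let $A=\{d_*\le8r\}$. By (12), $\mu|A|\le9r^2$. Outside $A$ we have $h\ge d_*-4r\ge\frac49(r+d_*)$, so

$$\mu\int_{\Omega\setminus A}\frac1h\le\frac94r.$$

With $h\ge\omega$ on $A$, this proves the third claim.

For the second claim we use Lemma 2.3 with $g_2=-t\mu u_\mu\chi_A$. By (4), $\|g_2/\sqrt w\|_{L_2}\le t\sqrt{\mu|A|}\le3tr$ and $\|g_1\|_*\le\rho\omega+\frac94tr$. □

**Theorem 3.2.** *Every $\sigma$ with $1-\sigma\le\rho\omega/(6r)$ is admissible. If $r=\omega$, then for all $\sigma\in(0,1)$,*

$$\|R\|_*\le C\mu\omega\int\frac1{(\omega+d_*)^2}. \tag{13}$$

*Proof.* In the first case $\|\delta\lambda\|_{L_\infty}\le\|\delta\lambda\|_w\le2\rho\omega$, so (6) applies. With Lemma 3.1 it gives

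$$\|R\|_*\le\|R\|_{L_1}\le48\big(4+\tfrac13\big)\rho^2\omega=208\rho^2\omega\le\rho\sigma\omega\le\rho\,\omega(\sigma\mu).$$

For (13), integrate (7) with $\bar\lambda=\lambda_*$ and $s=11\omega$. □

### 3.2 Estimates under non-degeneracy

**Assumption 3.3.** There is $\Gamma\ge1$ such that $|\{d_*\le e\}|\le\Gamma e$ for all $e>0$.

This is Assumption 3.3 of [6]. There it is required only for $e$ below a threshold $e_0$, a restriction that is removed by adding $|\Omega|/e_0$ to $\Gamma$.

**Theorem 3.4.** *Let Assumption 3.3 hold. Then*

$$\int\frac1{s+d_*}\le C\Gamma\ell(s)\quad(s>0),\qquad r\le\max\{\omega,\,C\Gamma\mu\,\ell(\mu)\}. \tag{14}$$

*There is $c_1=c_1(\Omega,L)>0$ such that, for $0<\mu\le\mu_s:=c_1\alpha^2/\Gamma^4$, every $\sigma\in[C\Gamma^2\mu/\alpha,1)$ is admissible.*

*Proof.* By Fubini's theorem,

$$\int\frac1{(s+d_*)^j}=\int_0^\infty\frac{j\,|\{d_*\le e\}|}{(s+e)^{j+1}}\,de\qquad(j=1,2). \tag{15}$$

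For $j=1$ we bound the measure by $\Gamma e$ for $e\le1$ and by $|\Omega|$ otherwise. This gives the first estimate in (14). The second follows from (12) and $\omega\ge\mu$.

If $\mu\le\mu_s$ and $c_1$ is small, then

$$C\Gamma\mu\,\ell(\mu)\le C\Gamma\mu^{3/4}\le\sqrt{\alpha\mu},$$

so $r=\omega$. For $j=2$, (15) is at most $\Gamma/s$. Thus (13) gives $\|R\|_*\le C\Gamma\mu$, and (11) holds whenever $\rho\sqrt{\alpha\sigma\mu}\ge C\Gamma\mu$. □

### 3.3 Estimates near a bang-bang limit

So far we have bounded $R$ in $L_1$. To take long steps while $\mu\ge\alpha$, we must use its sign changes. Let $(y^0,u^0,\lambda^0)$ solve (2) for $\alpha=0$, with the same $y_d$.

**Assumption 3.5.** There are $\Gamma_0,e_0,c_0>0$ and $m\ge1$ such that:

1. $|\{|\lambda^0-\tau|\le e\}|\le\Gamma_0\,e\,\ell(e)^m$ for all $|\tau|\le e_0$ and $e>0$.
2. $|\nabla\lambda^0|\ge c_0\operatorname{dist}(\cdot,\partial\Omega)^m$ a.e. on $\{|\lambda^0|\le e_0\}$.
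3. $|\nabla\lambda^0|\ge c_0|\lambda^0|^{2/3}$ a.e. on $\{|\lambda^0|\le e_0\}$, and $S:L_4\to W^{1,\infty}$ is bounded.

The first condition implies $u^0=\operatorname{sign}\lambda^0$ a.e. The third is used only for $\alpha>0$. In this subsection Assumption 3.5 is in force, and constants may also depend on its constants and on $\|\lambda^0\|$. We put $\gamma=1/(10m)$.

**Lemma 3.6.** *Let $0<s\le1$, $K>0$ and $\beta=s/(s+|\lambda^0|)$. Suppose that $g\nabla\lambda^0=\nabla\Psi+\xi$ with $\Psi\in H^1$ and*

$$|g|\le K\beta^2,\qquad |\Psi|\le Ks\beta,\qquad \|\xi\|_{L_1}\le Ks\|\beta\|_{L_2}.$$

*Then $\|g\|_*\le CKs^{1+\gamma}\ell(s)^m$.*

*Proof.* Condition 1 gives $|\{|\lambda^0|\le e\}|\le\Gamma_0(s+e)\ell(s)^m$. As in (15), it follows that

$$\|\beta\|_{L_2}^2\le Cs\,\ell(s)^m.$$

Set $\kappa=s^{1/5}$ and

$$\zeta=\frac{\nabla\lambda^0}{|\nabla\lambda^0|^2+\kappa^2},\qquad \theta=1-\zeta\cdot\nabla\lambda^0=\frac{\kappa^2}{|\nabla\lambda^0|^2+\kappa^2}.$$

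Since $\lambda^0\in H^2$, we have $\|\zeta\|_{L_\infty}+\|\nabla\zeta\|_{L_2}\le C\kappa^{-2}$. Let $\|\phi\|\le1$. Then $\phi\zeta\in H_0^1$, and integration by parts gives

$$\int g\phi=\int g\phi\theta-\int\Psi\operatorname{div}(\phi\zeta)+\int\phi\,\zeta\cdot\xi.$$

The last two terms are bounded by

$$CKs\kappa^{-2}\|\beta\|_{L_2}\le CKs^{11/10}\ell(s)^{m/2}.$$

On $\{|\lambda^0|\le e_0\}$, the boundary condition for $\phi$ and condition 2 yield

$$|\phi|\le C\operatorname{dist}(\cdot,\partial\Omega)^{1/2}\le C|\nabla\lambda^0|^{1/(2m)}.$$

Hence $|\phi|\theta\le C\kappa^{1/(2m)}=Cs^\gamma$ there, and this set contributes at most $CKs^{1+\gamma}\ell(s)^m$ to the first term. On its complement, $|g|\le CKs^2$. □

We first use this to transfer information from $\lambda^0$ to $\lambda_*$.

**Lemma 3.7.** *There is $\alpha_0>0$ such that for $0\le\alpha\le\alpha_0$ and $s_\alpha:=\alpha^{1+\gamma/8}$,*

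$$\|\lambda_*-\lambda^0\|\le\frac{s_\alpha}4,\qquad \int\frac1{s+d_*}\le C\ell(s)^{m+1}\quad(s\ge s_\alpha,\ s>0). \tag{16}$$

*For $0<\alpha\le\alpha_0$, Assumption 3.3 holds with $\Gamma=C\alpha^{-4/3}$.*

*Proof.* We take $\alpha_0\le\min\{1,e_0/2\}$ and decrease it as needed. The first estimate is trivial for $\alpha=0$. For $\alpha>0$, put

$$g=\operatorname{Proj}_{[-1,1]}(\lambda^0/\alpha)-\operatorname{sign}\lambda^0.$$

Since $u_*=\operatorname{Proj}_{[-1,1]}(\lambda_*/\alpha)$ and the projection is monotone,

$$\|\lambda_*-\lambda^0\|^2=-\int(u_*-u^0)(\lambda_*-\lambda^0)\le\|g\|_*\|\lambda_*-\lambda^0\|.$$

Lemma 3.6 applies with $s=\alpha$, $K=4$, $\xi=0$ and $\Psi=\max\{\alpha-|\lambda^0|,0\}^2/(2\alpha)$. It gives $\|g\|_*\le C\alpha^{1+\gamma}\ell(\alpha)^m\le s_\alpha/4$.

For $s\ge s_\alpha$ it follows that $s+d_*\ge\frac34(s+d(\lambda^0))$. Condition 1 at the levels $\pm\alpha$ gives

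$$|\{d(\lambda^0)\le e\}|\le2\Gamma_0(s+e)\ell(s)^m.$$

The second estimate in (16) now follows as in the proof of (14).

Let $\alpha>0$. We have $u_*=u^0$ where $|\lambda^0|\ge2\alpha$, and therefore

$$\|y_*-y^0\|_{L_\infty}\le\|u_*-u^0\|_{L_2}\le C\big(\alpha\,\ell(\alpha)^m\big)^{1/2}.$$

Also $\|y_*-y^0\|_{L_2}=\|\lambda_*-\lambda^0\|\le s_\alpha$. Interpolation and condition 3 give

$$\|\nabla(\lambda_*-\lambda^0)\|_{L_\infty}\le C\|y_*-y^0\|_{L_4}\le C\alpha^{3/4}.$$

Let $e\le\alpha/4$ and $A=\{d_*\le e\}$. On $A$ we have $\alpha/2\le|\lambda^0|\le e_0$. For small $\alpha_0$, condition 3 thus implies $|\nabla\lambda_*|\ge c\alpha^{2/3}$ a.e. on $A$.

Define $T(\lambda)=\int_0^\lambda\chi_{\{d(\tau)\le e\}}\,d\tau$. Then $|T|\le2e$ and $\lambda T(\lambda)\ge0$. Testing the adjoint equation with $T(\lambda_*)\in H_0^1$ yields

$$c\,\alpha^{4/3}|A|\le\int_A a\nabla\lambda_*\cdot\nabla\lambda_*\le2e\|L\lambda_*\|_{L_1}\le Ce.$$

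For $e>\alpha/4$, the bound $|A|\le|\Omega|\le4|\Omega|e/\alpha$ suffices. □

The following estimate is the core of the paper.

**Theorem 3.8.** *Under Assumption 3.5 there is $\bar\omega>0$ such that*

$$\|R\|_*\le C\omega^{1+\gamma/27}$$

*for all $0\le\alpha\le\alpha_0$, all $\mu$ with $\omega(\mu)\le\bar\omega$, all $v\in\mathcal N(\mu)$ and all $\sigma\in(0,1)$.*

*Proof.* **Case 1: $\omega\ge s_\alpha$.** This includes $\alpha=0$. By (12) and (16), $r\le C\omega\,\ell(\omega)^{m+1}$. Lemma 3.1 and (16) give

$$\|\lambda-\lambda^0\|,\ \|\lambda'-\lambda^0\|\le12r.$$

Put $s=\omega^{1-\gamma/8}$. For small $\bar\omega$ we have $\max\{\alpha,\omega,12r\}\le s\le1$. So (8) holds pointwise with $\bar\lambda=\lambda^0$. With $K=C\omega^{-\gamma/4}$ it reads

$$|R|\le K\beta^2,\qquad |\delta u|\le K\beta.$$

We now construct a potential for $R$. Let $\psi(\lambda,\mu)=\int_0^\lambda u(\tau;\mu)\,d\tau$. For fixed $\mu,\mu'$ define a smooth function of two real variables by

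$$\Phi(\lambda,\lambda')=\psi(\lambda',\mu')-\psi(\lambda,\mu)-u(\lambda;\mu)(\lambda'-\lambda)-\psi_\mu(\lambda,\mu)(\mu'-\mu).$$

It satisfies

$$\partial_{\lambda'}\Phi=\delta u,\qquad \partial_\lambda\Phi=R-\delta u,\qquad \Phi(-\lambda,-\lambda')=\Phi(\lambda,\lambda'). \tag{17}$$

The derivative of $\tau\mapsto\Phi(\lambda+\tau,\lambda'+\tau)$ is therefore the remainder $R$ at the shifted arguments. It is integrable over $\mathbb R$ by (8), so the limits for $\tau\to\pm\infty$ exist.

Again by (8), both partial derivatives of $\Phi$ tend to zero under these shifts, locally uniformly in $(\lambda,\lambda')$. Hence the limits do not depend on $(\lambda,\lambda')$. By the symmetry in (17) they have a common value $\Phi_\infty$.

Define $\Psi=\Phi(\lambda,\lambda')-\Phi_\infty$ on $\Omega$. It belongs to $H^1$ because $\lambda,\lambda'\in H^1\cap L_\infty$. At each point of $\Omega$ we integrate the shifted remainder towards $+\infty$ if $\lambda^0\ge0$, and towards $-\infty$ otherwise. This gives

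$$|\Psi|\le K\int_0^\infty\frac{s^2\,d\tau}{(s+|\lambda^0|+\tau)^2}=Ks\beta.$$

By (17) and the chain rule, $R\nabla\lambda^0=\nabla\Psi+\xi$ with

$$\xi=-(R-\delta u)\nabla(\lambda-\lambda^0)-\delta u\,\nabla(\lambda'-\lambda^0),\qquad \|\xi\|_{L_1}\le CKs\|\beta\|_{L_2}.$$

Lemma 3.6 and $\gamma\le1/10$ now yield

$$\|R\|_*\le C\omega^{-\gamma/4+(1-\gamma/8)(1+\gamma)}\ell(\omega)^m\le C\omega^{1+\gamma/2}.$$

**Case 2: $\omega<s_\alpha$.** Consider

$$Q:=\frac1\alpha\int\frac{\omega}{\omega+d_*}.$$

The integrand increases with $\omega$. Thus (16) at $s=s_\alpha$ gives

$$Q\le C\alpha^{\gamma/8}\ell(\alpha)^{m+1}\le C\alpha^{\gamma/9}.$$

Lemma 3.7 and (14) also give $Q\le C\alpha^{-7/3}\omega\,\ell(\omega)$. We use the first bound if $\omega\ge\alpha^3$ and the second otherwise. In both cases $Q\le C\omega^{\gamma/27}$.

Since $\mu\le\omega^2/\alpha$, we have $\mu\int(\omega+d_*)^{-1}\le\omega Q\le\omega$ for small $\bar\omega$. Hence $r=\omega$, and (13) gives $\|R\|_*\le C\omega Q$. □

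## 4 An adaptive pathfollowing method

We try the reduction factors $\sigma_j=(1+2^j)^{-1}$, $j\in\mathbb Z$. They satisfy

$$\sigma_j\le2\sigma_{j+1},\qquad 1-\sigma_j\ge\tfrac12(1-\sigma_{j+1}). \tag{18}$$

**Algorithm 4.1.** Given $0<\varepsilon<1$, set $v_0=(0,Sy_d)$ and $\mu_0=\max\{1,|\Omega|/\rho\}$. For $k=0,1,\dots$, as long as $\mu_k>\varepsilon$:

1. Solve the system (10) at $(v_k,\mu_k)$ for the two right hand sides $u-Ly_k$ and $\mu_ku_\mu$. This determines $v'(\sigma)$ for all $\sigma$.
2. Find $j$ such that $\sigma_j$ is admissible, and either $\sigma_{j+1}$ is not admissible or $\sigma_j\mu_k\le\varepsilon$.
3. Set $v_{k+1}=v'(\sigma_j)$ and $\mu_{k+1}=\sigma_j\mu_k$.

**Remark 4.2.** The algorithm uses none of the constants in Assumptions 3.3 and 3.5. It needs only the embedding constant in the normalization of the measure. One admissibility test costs one solution of the state equation. Theorem 3.2 and the bound on $r$ after (12) confine the search to $O(\ell(\varepsilon))$ known indices, so bisection finds $j$ with $O(1+\ln\ell(\varepsilon))$ tests.

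**Theorem 4.3.** *Let $0\le\alpha\le1$ and $y_d\in L_2$. Algorithm 4.1 is well defined and stops after a finite number $N$ of steps. All iterates satisfy*

$$\|y_k-y_*\|_{L_2}+\|\lambda_k-\lambda_*\|_{H^2}\le C\sqrt{\mu_k}. \tag{19}$$

*The recursions below hold for every step except possibly the last.*

*(i) Without further assumptions, $\mu_{k+1}\le(1-c\sqrt{\alpha+\mu_k})\,\mu_k$.*

*(ii) Under Assumption 3.3,*

$$N\le C\,\Gamma\,\ell(\varepsilon+\alpha/\Gamma)^2+\log_2\ell(\varepsilon).$$

*If $\alpha>0$, then $\mu_{k+1}\le C\Gamma^2\alpha^{-1}\mu_k^2$ as soon as $\mu_k\le\mu_s$.*

*(iii) Under Assumption 3.5 there are $\alpha_0>0$, $k_0\in\mathbb N$ and $\vartheta>0$, all independent of $\alpha$ and $\varepsilon$, such that for every $\alpha\in[0,\alpha_0]$,*

$$\omega(\mu_k)\le\tfrac13,\qquad \omega(\mu_{k+1})\le\omega(\mu_k)^{1+\vartheta}\qquad(k\ge k_0).$$

*Consequently,*

$$N\le k_0+1+\frac{\ln\ell(\varepsilon)}{\ln(1+\vartheta)}.$$

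*Proof.* Since $\|u(\lambda_0;\mu_0)\|_*\le|\Omega|\le\rho\,\omega(\mu_0)$, we have $v_0\in\mathcal N(\mu_0)$. If $v_k\in\mathcal N(\mu_k)$, then by Theorem 3.2 the factor $\sigma_j$ is admissible for all sufficiently negative $j$. As $\sigma_j\to0$ for $j\to\infty$, the index in step 2 exists, and $v_{k+1}\in\mathcal N(\mu_{k+1})$. Lemma 3.1 and $r\le C\sqrt\mu$ for $\mu\le\mu_0$ give (19).

In a step that is not the last, $\sigma_{j+1}$ is not admissible. Theorem 3.2 and (18) then imply

$$1-\frac{\mu_{k+1}}{\mu_k}\ge\frac{\rho\,\omega(\mu_k)}{12\,r(\mu_k)}. \tag{20}$$

With $r\le C\sqrt\mu$, this proves (i) and finite termination.

(ii) Let $\bar\mu=\max\{\mu_s,\varepsilon\}$. While $\mu_k>\bar\mu$, the right hand side of (20) is at least $c/(\Gamma\ell(\bar\mu))$ by (14). So $\mu_k\le\bar\mu$ after at most $C\Gamma\ell(\bar\mu)^2$ steps. Since $\bar\mu\ge c(\varepsilon+\alpha/\Gamma)^4$, this gives the first term in the bound for $N$.

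For $\mu_k\le\mu_s$, Theorem 3.4 and (18) give $\mu_{k+1}\le C_1\Gamma^2\mu_k^2/\alpha$ with some $C_1\ge1$. The numbers $z_k=C_1\Gamma^2\mu_k/\alpha\ge\mu_k$ thus satisfy $z_{k+1}\le z_k^2$. If $c_1$ is chosen small enough, they are at most $1/3$. Hence at most $\lceil\log_2\ell(\varepsilon)\rceil$ further steps are taken.

(iii) Write $\omega_k=\omega(\mu_k)$, and suppose $\omega_k\le\bar\omega$. Since (11) fails for $\sigma_{j+1}$, Theorem 3.8 and (18) give

$$\omega_{k+1}\le2\,\omega(\sigma_{j+1}\mu_k)\le C\omega_k^{1+\gamma/27}.$$

Set $\vartheta=\gamma/54$, and decrease $\bar\omega$ until $\bar\omega\le1/3$ and $C\bar\omega^\vartheta\le1$. Then $\omega_{k+1}\le\omega_k^{1+\vartheta}$.

The condition $\omega_k\le\bar\omega$ holds once $\mu_k\le\bar\omega^2/2$. By (i), this happens within a number $k_0$ of steps that is independent of $\alpha$ and $\varepsilon$, unless the algorithm has stopped earlier. For $k_0\le k<N$ we conclude

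$$\varepsilon<\mu_k\le\omega_k\le3^{-(1+\vartheta)^{k-k_0}},$$

which proves the bound for $N$. □

**Remark 4.4.** Assumption 3.3 implies $|\{|\lambda_*|\le\alpha\}|\le\Gamma\alpha$. The gain in the global phase in (ii) therefore concerns problems whose inactive set shrinks with $\alpha$. If the measure of this set stays bounded away from zero, we do not improve the factor $\alpha^{-1/2}$ of [6]. The exponent $\vartheta=1/(540m)$ in (iii) is small and has not been optimized. For each fixed $\alpha\in(0,\alpha_0]$, Lemma 3.7 and (ii) show that the recursion eventually becomes quadratic.

## 5 An example

We verify Assumption 3.5 for a problem whose switching surface meets the boundary when $n\ge2$. Let $\Omega=(0,1)^n$, $L=-\Delta$, and

$$\lambda^0(z)=\sin(2\pi z_1)\prod_{i=2}^n\sin(\pi z_i),\qquad y_d=S\operatorname{sign}\lambda^0+L\lambda^0.$$

The desired state does not depend on $\alpha$. By (2), $\lambda^0$ is the adjoint state of the limit problem. Odd reflection and interior $W^{2,4}$ estimates show that $S:L_4\to W^{1,\infty}$ is bounded.

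Let $f_1,\dots,f_n$ be the moduli of the factors of $\lambda^0$. At a point with $0<|\lambda^0|\le1/8$, let $f_j$ be the smallest. Then $f_j\le|\lambda^0|^{1/n}\le1/2$, and so

$$|\partial_j\lambda^0|\ge P_j:=\prod_{i\ne j}f_i\ge|\lambda^0|^{1-1/n}\ge|\lambda^0|^{2/3}.$$

Every $f_i$ with $i\ge2$ is at least $\operatorname{dist}(z,\partial\Omega)$. If $j\ne1$, the same holds for $f_1\ge f_j$. Hence $P_j\ge\operatorname{dist}(z,\partial\Omega)^2$, which proves conditions 2 and 3.

Finally, let $|\tau|,e\le1/16$. On a line in direction $z_j$, the set $\{f_j\le1/2\}$ consists of at most three intervals. On each of them $\lambda^0$ is monotone, with slope at least $P_j$ in modulus. Their intersection with $\{|\lambda^0-\tau|\le e\}$ therefore has length at most $\min\{1,6e/P_j\}$. Integrating over the other coordinates and summing over $j$ gives

$$|\{|\lambda^0-\tau|\le e\}|\le Ce\,\ell(e)^{n-1}.$$

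For $e>1/16$ this bound is trivial. Thus Assumption 3.5 holds with $m=2$ and $e_0=1/16$, and Theorem 4.3(iii) applies in dimensions one to three.

## Conclusion

With a predictor and an adaptive step size, the control reduced interior point method needs only polylogarithmically many steps in $1/\alpha$ under the non-degeneracy condition of [6] with fixed constants. Near a bang-bang limit satisfying Assumption 3.5, it converges superlinearly with an order and an onset that are independent of small $\alpha\ge0$. The best uniform order, and the effect of discretization errors on these bounds, are not determined here.
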